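# A SHORT PROOF AND A CORRECTION OF A SEMILOCAL CONVERGENCE THEOREM FOR THE MIDPOINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Khattri stated a semilocal convergence theorem for the midpoint method in Banach spaces, assuming a bounded, Lipschitz second derivative and a center Lipschitz first derivative. We give a short proof of all its conclusions whenever their majorizing sequence is well defined and nondecreasing and its limit ball lies in the domain. The monotonicity is necessary for their estimates. Their printed criterion does not guarantee it, and a quadratic polynomial shows that the theorem is false as printed. We correct a misplaced factor $1/2$ in the criterion and prove that the corrected criterion is sufficient.

**MSC 2010.** 65J15, 65H10, 49M15.

**Keywords.** Midpoint method, semilocal convergence, majorizing sequence, center Lipschitz condition, Banach space.

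## 1. INTRODUCTION

Let $\mathbf X$ and $\mathbf Y$ be Banach spaces, let $\mathbf D\subseteq\mathbf X$ be convex, and let $\mathcal F:\mathbf D\to\mathbf Y$ be twice Fréchet differentiable. We seek a solution $x^\star$ of

$$\mathcal F(x)=0 \tag{1.1}$$

by the midpoint method [9], which starts from $x_0\in\mathbf D$ and sets

$$y_n=x_n-\mathcal F'(x_n)^{-1}\mathcal F(x_n),\qquad x_{n+1}=x_n-\mathcal F'\big(\tfrac{x_n+y_n}{2}\big)^{-1}\mathcal F(x_n). \tag{1.2}$$

We write $\overline U(x_0,r)$ for the closed ball with center $x_0$ and radius $r$. Fix $\eta,L,L_0>0$ and $\mathcal M\ge0$. As in [3], the (**H**) conditions are the following, for all $x,y\in\mathbf D$:

- ($\mathbf C_1$) $\mathcal F'(x_0)$ has a bounded inverse;
- ($\mathbf C_2$) $\|\mathcal F'(x_0)^{-1}\mathcal F(x_0)\|\le\eta$;
- ($\mathbf C_3$) $\|\mathcal F'(x_0)^{-1}\mathcal F''(x)\|\le L$;
- ($\mathbf C_4$) $\|\mathcal F'(x_0)^{-1}(\mathcal F''(x)-\mathcal F''(y))\|\le\mathcal M\|x-y\|$;
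- ($\mathbf C_5$) $\|\mathcal F'(x_0)^{-1}(\mathcal F'(x)-\mathcal F'(x_0))\|\le L_0\|x-x_0\|$.

The method has been analyzed in Banach spaces in [1, 2] and, through recurrence relations, in [5, 6]. Our subject is the main theorem of Argyros and Khattri [3, Theorem 3.2]. It asserts convergence, error bounds and uniqueness under (**H**), a ball inclusion, and a scalar criterion meant to make a majorizing sequence increase to a limit.

That statement cannot be proved as printed: in Example 4.1 its hypotheses hold and (1.1) has no solution. We therefore prove the following.

- All its conclusions hold under (**H**) and the ball inclusion whenever the majorizing sequence is well defined and nondecreasing (Theorem 3.2). The asserted estimates force this monotonicity, so no true case of the printed theorem is lost.
- The criterion of [3], with a misplaced factor $1/2$ corrected, guarantees the monotonicity (Lemma 2.1 and Remark 2.2).

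The argument in [3] uses three auxiliary equations, two families of recurrent functions, and an Ostrowski-type identity quoted from other papers. Here the scalar part is the invariance of one inequality. The identity is replaced by a Taylor estimate for three arbitrary points, which also lowers the constant $7\mathcal M/24$ to $\mathcal M/24$. Beyond elementary calculus, only the Neumann series is used.

The majorizing sequence and the use of ($\mathbf C_5$) are taken from [3], and our uniqueness argument is essentially the one given there. The normalization $\mathcal F'(x_0)=I$ and the induction on distance and residual together follow the proof of Kantorovich's theorem by Ferreira and Svaiter [7]. Tracking a normalized step length is the idea behind recurrence relations [4–6]. The link between (1.2) and the midpoint quadrature rule is well known; see [8].

Section 2 treats the scalar sequence and Section 3 the convergence theorem. Section 4 contains the counterexample and tests the corrected criterion.

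## 2. MAJORIZING SEQUENCES

Fix $c\ge0$. Starting from $t_0=0$ and $s_0=\eta$, and using the abbreviations

$$d_n=s_n-t_n,\qquad e_n=t_{n+1}-s_n,\qquad w_n=1-L_0t_n,$$

define $t_{n+1}$ and $s_{n+1}$ by

$$e_n=\frac{L\,d_n^2}{2w_n-L_0d_n},\qquad d_{n+1}=\frac{\frac L2\,e_n(d_n+e_n)+c\,d_n^3}{w_{n+1}}. \tag{2.1}$$

We have $2w_n-L_0d_n=2-L_0(t_n+s_n)$ and $\frac L2e_nd_n=L^2d_n^3/\big(4[1-\frac{L_0}2(t_n+s_n)]\big)$. Hence, for $c=7\mathcal M/24$, this is the sequence of [3]. (The display [3, (2.13)] has misprints; we use the form in [3, (3.17), (3.20)].)

Call the sequence *admissible* if all its terms are defined and $t_n\le s_n\le t_{n+1}$ for every $n$. In that case all denominators in (2.1) are positive, because $d_0>0$ and each of $e_0,d_1,e_1,\dots$ is in turn a nonnegative quotient with a positive numerator. Thus $t_n<1/L_0$, and $t_n$ and $s_n$ increase to a common limit $t^\star\le1/L_0$.

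For $0\le t<2/L_0$ put

$$\gamma(t)=\frac{Lt}{2-L_0t},\qquad a(t)=\tfrac L2\gamma(t)(1+\gamma(t))+c\eta,\qquad b(t)=1-L_0(1+\gamma(t))t.$$

An omitted argument means $t=\eta$.

**Lemma 2.1.** *Suppose that*

$$L_0\eta<2,\qquad b>0,\qquad a\eta\le b^2, \tag{2.2}$$

*and let $\beta=a\eta/b$, so that $\beta\le b<1$. Then the sequence (2.1) is admissible, and*

$$e_n\le\gamma d_n,\qquad d_{n+1}\le\beta d_n,\qquad t^\star\le\frac{1+\gamma}{1-\beta}\,\eta. \tag{2.3}$$

*Proof.* We show by induction that

$$0<d_n\le\eta w_n\le\eta.$$

This holds for $n=0$. If it holds for $n$, then $2w_n-L_0d_n\ge(2-L_0\eta)w_n>0$, so $0<e_n\le\gamma d_n$. Therefore

$$1\ge w_{n+1}=w_n-L_0(d_n+e_n)\ge b\,w_n>0$$

and

$$0<d_{n+1}\le\frac{a\,d_n^2}{b\,w_n}\le\beta d_n\le b\,\eta w_n\le\eta w_{n+1}.$$

This completes the induction. Summing $d_n+e_n\le(1+\gamma)\beta^n\eta$ gives the bound on $t^\star$. □

**Remark 2.2.** These comments are not used in the proof of Theorem 3.2.

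(1) *The printed criterion.* With $c=7\mathcal M/24$, the functions in [3, (2.3)–(2.6)] can be written as

$$
\begin{aligned}
\alpha(t)&=\frac{a(t)t}{(1+b(t))/2},& h_1(t)&=a(t)t-\frac{1+b(t)}2,\\
h_2(t)&=\gamma(t)\big(\alpha(t)-b(t)\big),& h_3(t)&=a(t)t+(1-b(t))(1+\alpha(t))-1.
\end{aligned} \tag{2.4}
$$

Let $\eta_0$ be the smallest positive zero of any of $h_1,h_2,h_3$. The criterion of [3] is $\eta\le\eta_0$, with strict inequality if $h_1(\eta_0)=0$. It is used through the sign conditions $h_1(\eta)<0$, $h_2(\eta)\le0$, $h_3(\eta)\le0$.

In [3, (2.18)], the denominator $1-L_0t_1=b$ is replaced by the larger number $1-\frac{L_0}2t_1=(1+b)/2$. The resulting estimate $d_1\le\alpha d_0$ is false when $b>0$, since then $d_1=\beta d_0>\alpha d_0$. Restoring $b$ in place of $(1+b)/2$ in $\alpha$ and $h_1$ gives

$$\alpha=\beta,\qquad h_1(\eta)=a\eta-b,\qquad h_2(\eta)=\gamma(\beta-b),\qquad h_3(\eta)=\beta-b.$$

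For $L_0\eta<2$, the corrected sign conditions are therefore equivalent to (2.2).

(2) *For $c=0$, condition (2.2) is also necessary for admissibility.* Suppose the sequence is admissible and put $p_n=d_n/w_n$, so that $p_0=\eta$. Positivity of the denominators gives $L_0p_n<2$ and $b(p_n)=w_{n+1}/w_n>0$. By (2.1),

$$p_{n+1}=q(p_n)\,p_n,\qquad q(t)=a(t)t/b(t)^2.$$

The function $q$ increases on the interval where $b(t)>0$. If $q(\eta)>1$, then $p_n\ge q(\eta)^n\eta\to\infty$, contradicting $L_0p_n<2$. Hence $a\eta\le b^2$.

(3) *The test may be applied at a later step.* Suppose $t_0<s_0<\dots<t_N<s_N$ and $w_N>0$. The shifted sequences $t_{N+n}-t_N$ and $s_{N+n}-t_N$ satisfy (2.1) with $(\eta,L,L_0,c)$ replaced by $(d_N,L/w_N,L_0/w_N,c/w_N)$. Condition (2.2) for these data therefore also implies admissibility.

## 3. SEMILOCAL CONVERGENCE OF THE MIDPOINT METHOD

Assume (**H**). Replacing $\mathcal F$ by $\mathcal F'(x_0)^{-1}\mathcal F$ changes neither the zeros, the iterates nor the constants. We may thus assume throughout this section that $\mathbf Y=\mathbf X$ and $\mathcal F'(x_0)=I$.

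By ($\mathbf C_3$) and convexity, $\mathcal F'$ is $L$-Lipschitz on $\mathbf D$. By ($\mathbf C_5$) and the Neumann series, if $x\in\mathbf D$ and $\|x-x_0\|\le t<1/L_0$, then $\mathcal F'(x)$ is invertible and

$$\|\mathcal F'(x)^{-1}\|\le\frac1{1-L_0t}. \tag{3.1}$$

**Lemma 3.1.** *For $x,y,z\in\mathbf D$, put $m=(x+y)/2$, $u=y-x$ and $v=z-y$. Then*

$$\|\mathcal F(z)-\mathcal F(x)-\mathcal F'(m)(z-x)\|\le\tfrac{\mathcal M}{24}\|u\|^3+\tfrac L2\|v\|\big(\|u\|+\|v\|\big).$$

*Proof.* Taylor's formula and ($\mathbf C_4$) give

$$\mathcal F(m\pm\tfrac u2)=\mathcal F(m)\pm\tfrac12\mathcal F'(m)u+\tfrac18\mathcal F''(m)(u,u)+r_\pm,\qquad\|r_\pm\|\le\tfrac{\mathcal M}6\big\|\tfrac u2\big\|^3.$$

The quadratic terms cancel on subtraction, so

$$\|\mathcal F(y)-\mathcal F(x)-\mathcal F'(m)u\|\le\tfrac{\mathcal M}{24}\|u\|^3.$$

Since $y+\theta v-m=\frac u2+\theta v$, we also have

$$\|\mathcal F(z)-\mathcal F(y)-\mathcal F'(m)v\|=\Big\|\int_0^1[\mathcal F'(y+\theta v)-\mathcal F'(m)]v\,d\theta\Big\|\le\tfrac L2\|v\|\big(\|u\|+\|v\|\big).$$

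Add the two estimates. □

**Theorem 3.2.** *Assume the (**H**) conditions and let $c\ge\mathcal M/24$. Suppose that (2.2) holds or, more generally, that the sequence (2.1) is admissible. Suppose also that $\overline U(x_0,t^\star)\subseteq\mathbf D$.*

*Then the iterates (1.2) are well defined, lie in $\overline U(x_0,t^\star)$, and converge to a solution $x^\star\in\overline U(x_0,t^\star)$ of (1.1). For every $n\ge0$,*

$$\|y_n-x_n\|\le s_n-t_n,\qquad\|x_{n+1}-y_n\|\le t_{n+1}-s_n, \tag{3.2}$$

$$\|x_n-x^\star\|\le t^\star-t_n,\qquad\|y_n-x^\star\|\le t^\star-s_n. \tag{3.3}$$

*If $R\ge t^\star$, $\overline U(x_0,R)\subseteq\mathbf D$ and $\frac{L_0}2(t^\star+R)<1$, then $x^\star$ is the only solution in $\overline U(x_0,R)$.*

*Proof.* We show by induction that $x_n$ is defined and

$$\|x_n-x_0\|\le t_n,\qquad\|\mathcal F(x_n)\|\le w_nd_n. \tag{3.4}$$

For $n=0$ this is ($\mathbf C_2$). Assume (3.4) for some $n$.

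By (3.1), $y_n$ is defined and $u=y_n-x_n$ satisfies $\|u\|\le d_n$. Thus $\|y_n-x_0\|\le s_n$, and $m=(x_n+y_n)/2$ satisfies $\|m-x_0\|\le t_n+d_n/2<1/L_0$. By (3.1) again, $x_{n+1}$ is defined. With $v=x_{n+1}-y_n$, the equations (1.2) read

$$\mathcal F'(x_n)u=-\mathcal F(x_n)=\mathcal F'(m)(u+v). \tag{3.5}$$

Hence $\mathcal F'(m)v=[\mathcal F'(x_n)-\mathcal F'(m)]u$, and

$$\|v\|\le\frac{Ld_n^2/2}{w_n-L_0d_n/2}=e_n.$$

This proves (3.2) at step $n$ and gives $\|x_{n+1}-x_0\|\le t_{n+1}$, so $x_{n+1}\in\mathbf D$.

Apply Lemma 3.1 to $(x_n,y_n,x_{n+1})$. By (3.5), its left side is $\|\mathcal F(x_{n+1})\|$, so

$$\|\mathcal F(x_{n+1})\|\le c\,d_n^3+\tfrac L2e_n(d_n+e_n)=w_{n+1}d_{n+1}.$$

The induction is complete.

By (3.2), the steps of $x_0,y_0,x_1,y_1,\dots$ are bounded by those of the convergent sequence $t_0,s_0,t_1,s_1,\dots$. The iterates therefore converge to some $x^\star\in\overline U(x_0,t^\star)$, and summing the tails gives (3.3). Since $\|\mathcal F(x_n)\|\le d_n\to0$, continuity gives $\mathcal F(x^\star)=0$.

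Finally, let $z\in\overline U(x_0,R)$ be a solution. Using $\mathcal F(z)=\mathcal F(x^\star)$ and ($\mathbf C_5$), we get

$$\|z-x^\star\|=\Big\|\int_0^1\big[I-\mathcal F'((1-\theta)x^\star+\theta z)\big](z-x^\star)\,d\theta\Big\|\le\tfrac{L_0}2(t^\star+R)\,\|z-x^\star\|.$$

The factor on the right is less than $1$, so $z=x^\star$. □

**Remark 3.3.**

(1) For $c=7\mathcal M/24$, the conclusions are exactly those of [3, Theorem 3.2]. Admissibility is the property that [3] draws from its Lemma 2.1 in order to define $t^\star$. It cannot be weakened, because (3.2) itself implies $t_n\le s_n\le t_{n+1}$.

(2) Taking $c=\mathcal M/24$ leaves $b$ unchanged and, if $\mathcal M>0$, decreases $a$. This makes (2.2) less restrictive.

(3) Under (2.2), the ball inclusion can be checked with the explicit radius in (2.3).

## 4. NUMERICAL EXAMPLES

**Example 4.1** (failure of the printed criterion). Let $\mathbf X=\mathbf Y=\mathbf D=\mathbb R$, $x_0=0$ and

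$$\mathcal F(x)=\tfrac12x^2-x+\tfrac{14}{27}=\tfrac12(x-1)^2+\tfrac1{54}.$$

The (**H**) conditions hold with $L=L_0=1$, $\mathcal M=0$ and $\eta=14/27$, and every ball lies in $\mathbf D$.

Write $g=\gamma(t)=t/(2-t)$. Then $(1+g)t=2g$, so $a(t)t=g^2$ and $b(t)=1-2g$. The functions (2.4) become

$$\alpha(t)=\frac{g^2}{1-g},\quad h_1(t)=g^2+g-1,\quad h_2(t)=g\,(\alpha(t)+2g-1),\quad h_3(t)=g^2+2g(1+\alpha(t))-1.$$

For $0<t\le14/27$ we have $0<g\le7/20$ and $\alpha(t)\le49/260<1/5$. Therefore

$$h_1(t)\le-0.5275,\qquad h_2(t)<-0.1\,g,\qquad h_3(t)<-0.0375.$$

Thus $\eta<\eta_0$, and the hypotheses of [3, Theorem 3.2] hold. Yet $\mathcal F$ has no real zero. This does not depend on how the misprints in [3, (2.13)] are read.

For $L=L_0=1$, $c=0$ and general $\eta$, the corrected criterion (2.2) reduces to $\gamma\le1-2\gamma$, that is, $\eta\le1/2$. This is exactly the range in which $\frac12x^2-x+\eta$ has a real zero.

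**Example 4.2.** Both examples in [3, Section 4] satisfy the corrected criterion, even with $c=7\mathcal M/24$.

In the first, $\mathcal F(x)=x^8-0.79$, $\mathbf D=[0.79,1.21]$ and $x_0=1$. We may take $\eta=0.02625$, $L=22$, $L_0=13.4$ and $\mathcal M=109$. Then

$$\gamma<0.351,\qquad b>0.52,\qquad a\eta<0.16<b^2.$$

Lemma 2.1 gives $t^\star<0.052$, so $\overline U(1,t^\star)\subseteq\mathbf D$. By Theorem 3.2, the method converges, although $L\eta>1/2$.

For the Hammerstein equation, the constants given in [3] are $\eta=1/7$, $L=51/35$, $L_0=81/70$ and $\mathcal M=6/7$. They yield $b>0.8$ and $a\eta<0.02$, so (2.2) holds here as well.
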